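# Beyond Heat Conduction: A Complexity Dichotomy for Concave Non-Progressive Influence Models on Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization is usually regarded as tractable once the influence spread is known to be submodular. For *non-progressive* models, in which users can reverse their choices, Golnari et al. confirmed this at infinite time horizon for the linear Heat Conduction (HC) model. They left open other models, such as non-progressive independent cascade (IC).

We settle the question for the following class. Seeds stay active forever. At each time step, every other user is independently active with probability $g(x)$, where $x$ is the total weight of her previously active neighbors and $g$ is a fixed continuous, nondecreasing, concave and efficiently computable function. The long-run spread is submodular for every such $g$. If $g(0)>0$ or $g'(0)\le1$, it can be estimated to any accuracy, and maximized within $1-1/e-\epsilon$, in randomized polynomial time. In every other case it is **#P-hard**, under Turing reductions, to approximate the spread of one seed, or to find an approximately best single seed, **within a factor $n^{1-\epsilon}$**. This holds even on unweighted directed networks with $n$ nodes. The same hardness holds for non-progressive IC on directed networks with any fixed rational edge probability in $(0,1)$.

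## 1 INTRODUCTION

Influence maximization asks for $K$ users of a social network, the *seeds*, whose adoption of a product leads to the largest expected number of adopters. Since Kempe, Kleinberg and Tardos [2], the standard solution has had two steps. One proves that the influence spread is submodular, and then runs the greedy algorithm on spreads estimated by simulation. For *progressive* models the simulation is always affordable, because a cascade on $n$ nodes ends within $n$ steps.

Many choices are reversible, however, and a marketer then cares about the long-run number of adopters. Golnari, Asiaee, Banerjee and Zhang [1] solved this infinite-horizon problem for their Heat Conduction (HC) model, in which a user's adoption probability is linear in the choices of her neighbors. Linearity yields a closed form that replaces simulation. They proposed the study of other non-progressive models, in particular non-progressive IC, as future work.

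We determine how far tractability extends when the linear rule is replaced by a concave response function $g$ that is continuous, nondecreasing and efficiently computable. Concavity expresses diminishing returns, and it guarantees submodularity. Even so, if $g(0)=0$ and $g'(0)>1$, no nontrivial approximation of the infinite-horizon problem is possible on directed networks unless #P-complete problems can be solved efficiently. HC, with $g(x)=x$, lies exactly on the boundary.

Hardness proofs for long-run network dynamics usually simulate a Boolean circuit. Submodularity obstructs this approach, since it forbids reliable AND gates. We instead magnify an exponentially small bias in a single probability. Classical amplifiers use several copies of a network at each level, so they would need exponential size. Our amplifier uses *one* copy, which a group of slower nodes samples repeatedly over time. Its size grows additively with the number of levels. Only its relaxation time grows exponentially, and an infinite horizon allows that.

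Our contributions, for $g$ as above, permanent seeds and infinite horizon, are the following:

- If $g(0)=0$ and $g'(0)>1$, then estimating and maximizing the spread within $n^{1-\epsilon}$ are #P-hard, already for $K=1$ on unweighted directed networks.
- For every other $g$, including the critical case $g'(0)=1$, the spread has a fully polynomial randomized approximation scheme (FPRAS), and greedy selection achieves $1-1/e-\epsilon$.
- Non-progressive IC on directed networks is hard in the same sense for every fixed rational edge probability in $(0,1)$.

Section 2 defines the models. Section 3 studies the influence spread on both sides of the threshold, and Section 4 derives the dichotomy. Section 5 discusses its meaning and limits. All proofs are in the Supplementary.

**Related work.** Mossel and Roch [3] proved submodularity for general submodular threshold models, which gives the greedy guarantee of [4]. For progressive IC, *exact* computation of the spread is #P-hard [5], but a $(1-1/e-\epsilon)$-approximation takes only nearly linear time [6, 7]. The $n^{1-\epsilon}$ inapproximability results of [2, 8] concern nonsubmodular models.

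Among non-progressive models, the Voter model [9] and HC [1] are linear. Lou et al. [10] study IC-type models at finite horizon. Chan and Ning [11] study thresholds that are drawn once and then kept. Durocher et al. [12] give an FPRAS for fixation in the biased voter process on undirected graphs. Long-run questions are known to be hard for general stochastic local rules [13] and for majority dynamics [14], but these rules are not submodular. To our knowledge, #P-hardness of *approximation* was not previously known for a submodular influence model.

Several of our tools have classical sources. Fast extinction below an epidemic threshold is well known [15], and our bound at the threshold adapts the generating-function argument for critical branching processes. Amplification around an unstable fixed point is due to Moore and Shannon [16] and Valiant [17]. Averaging over separated time scales goes back to Simon and Ando [18]. Goldberg and Jerrum [19] used binary search to turn coarse information about the Tutte polynomial into exact counts.

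## 2 CONCAVE NON-PROGRESSIVE INFLUENCE MODELS

A network is a directed graph $G=(\mathcal V,\mathcal E)$ on $n$ nodes. An edge from $i$ to $j$ means that $i$ *follows* $j$, and $\mathcal N(i)$ is the set of nodes that $i$ follows. The weights $\omega_{ij}\ge0$ are rational, with $\sum_j\omega_{ij}\le1$. The network is *unweighted* if it has no self-loops and $\omega_{ij}=1/|\mathcal N(i)|$ for all $j\in\mathcal N(i)$. A node may follow nobody.

A *response function* is a continuous, nondecreasing, concave map $g:[0,1]\to[0,1]$. We require that, for rational $x$, the value $g(x)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the length of $x$. The function $g$ is fixed, and constants may depend on it. We call $g$ **supercritical** if $g(0)=0$ and its right derivative satisfies $g'(0)>1$, where $g'(0)=\infty$ is allowed.

Let $\delta_i(t)\in\{0,1\}$ indicate that $i$ is active at time $t$. The seeds $\mathcal S$ are always active. The other nodes start inactive and update simultaneously and independently by the *choice rule*

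$$
\Pr\big(\delta_i(t+1)=1\mid\delta(t)\big)=g\Big(\sum_{j\in\mathcal N(i)}\omega_{ij}\delta_j(t)\Big).\tag{1}
$$

Equivalently, each node draws a fresh uniform threshold at each step and compares it with the right side of (1). Two runs that share their thresholds preserve inclusion between their active sets. We call this the *monotone coupling*. HC with zero bias value is the case $g(x)=x$, with its factors $1-\beta_i$ absorbed into the weights.

In *non-progressive IC*, each edge has a probability $p_{ij}$ and is tried afresh at each step:

$$
\Pr\big(\delta_i(t+1)=1\mid\delta(t)\big)=1-\prod_{j\in\mathcal N(i)}\big(1-p_{ij}\delta_j(t)\big).\tag{2}
$$

With self-loops, this is a discrete-time susceptible–infected–susceptible epidemic.

The *influence spread* is $\sigma(\mathcal S,t)=\mathbb E\sum_i\delta_i(t)$. By the monotone coupling it is nondecreasing in $t$, so it has a limit $\sigma(\mathcal S,\infty)$.

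## 3 INFLUENCE SPREAD

### 3.1 UP TO THE THRESHOLD

When $g$ is not supercritical, either the spread converges in polynomial time or the model is HC itself.

**Theorem 1.** *For every response function $g$, the spread $\sigma(\cdot,\infty)$ is monotone and submodular. If $g$ is not supercritical, then one of the following cases applies, on every network and for every seed set.*

1. *$g(0)=b>0$, and $\sigma(\mathcal S,\infty)-\sigma(\mathcal S,t)\le n(1-b)^t$.*
2. *$g(0)=0$, $g'(0)\le1$, $g(1)<1$, and $\sigma(\mathcal S,\infty)-\sigma(\mathcal S,t)=O(n^2/t)$.*
3. *$g(x)=x$ for all $x$, and $\sigma(\mathcal S,\infty)$ is exactly computable in polynomial time.*

Case 3 is essentially the closed form of [1]. The bounds in the other cases do not depend on the edge weights.

### 3.2 ABOVE THE THRESHOLD

We first work in the IC model (2), with arbitrary rational probabilities and self-loops. A *wire* is an IC network with an *input* node and a different *output* node. The input follows nobody, and its state is set externally.

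A wire has **type** $(p,\tau,\eta)$ if, for every initial state and each $x\in\{0,1\}$, holding the input at $x$ at times $0,\dots,\tau-1$ gives

$$
\big|\Pr(\text{the output is active at time }\tau)-xp\big|\le\eta .
$$

Because the initial state is arbitrary, a type remains valid when $\tau$ is increased.

Take a wire of type $(p,\tau,\eta)$ with input $u$ and output $v$. For an integer $d\ge2$, put

$$
r=\frac1{2^d-1},\qquad \lambda=2(1-r),\qquad \kappa=\frac\eta\tau .
$$

We *sharpen* the wire by adding a new input $u'$ and $d$ nodes called *hubs*:

- Each hub follows itself with probability $1-\kappa$, follows $v$ with probability $\lambda\kappa$, and follows $u'$ with probability $r\kappa$.
- The old input $u$ follows every hub with probability 1, and it becomes the new output.

The construction does not use the value of $p$. The hubs keep each other active through the old wire, and they change so slowly that they see only its average behavior.

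**Theorem 2.** *There is an absolute integer constant $c_0\ge1$ with the following property. Let $C=2^{c_0d}$, and let $1/\eta\ge4d$ be an integer. Sharpening a wire of type $(p,\tau,\eta)$ gives a wire of type $(\Phi_d(p),\,C\tau/\eta^2,\,C\eta)$, where*

$$
\frac{\Phi_d(p)}{1-\Phi_d(p)}=r\sum_{i=0}^{d-1}(1+r+\lambda p)^i .\tag{3}
$$

The map $\Phi_d$ fixes $1/2$, and for large $d$ this fixed point is repelling. Polynomially many sharpenings therefore drive $1/2\pm2^{-\mathrm{poly}}$ close to 1 or 0. We encode a counting problem in the sign of this bias, and then simulate the resulting wire under any supercritical $g$.

To state the outcome, we use a constant $x_0\in(0,1)$ that depends only on $g$. A set of nodes is *high* if at least an $x_0$ fraction of it is active, and *silent* if none of it is active. A *switch* is an unweighted network with a nonempty output set, in which certain nodes follow exactly an external input set $I$. Its behavior depends on $I$ only through the active fraction of $I$. Let $Z(H)$ denote the number of independent sets of a graph $H$.

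**Theorem 3.** *Let $g$ be a supercritical response function. Given a bipartite graph $H$ with $m$ vertices on each side and integers $0\le k<4^m$ and $M\ge3$, one can compute, in time $\mathrm{poly}(m,M)$, two switches $\Gamma^+,\Gamma^-$ and an integer $T$ in binary. Call $\Gamma^+$ open and $\Gamma^-$ closed if $Z(H)\le k$, and the reverse otherwise. For every initial state and every fixed input trajectory on times $0,\dots,T-1$, each of the following holds with probability at least $1-2^{-M}$.*

- *(S1) If the switch is open and its input is always high, its output is high at time $T$.*
- *(S2) If the switch is closed, its output is silent at time $T$.*
- *(S3) If the input is always silent, the whole switch is silent at time $T$.*

## 4 INFLUENCE MAXIMIZATION

The infinite-horizon problem is

$$
\max_{\mathcal S\subseteq\mathcal V}\ \sigma(\mathcal S,\infty)\qquad\text{s.t.}\qquad|\mathcal S|\le K.\tag{4}
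$$

For $K=1$ it asks for the most influential person. To approximate a number $\sigma$ *within a factor* $\alpha\ge1$ is to return a value in $[\sigma/\alpha,\sigma]$. To solve (4) within a factor $\alpha$ is to return a feasible set whose spread is at least $1/\alpha$ times the optimum. The algorithm need not report that spread. A factor $n$ is trivial for both tasks.

### 4.1 THE DICHOTOMY

**Theorem 4.** *Fix a response function $g$.*

*(a) If $g$ is not supercritical, then $\sigma(\mathcal S,\infty)$ has an FPRAS for nonempty $\mathcal S$. Moreover, a randomized algorithm, polynomial in the input size and $1/\epsilon$, finds with high probability a solution of (4) with at least $1-1/e-\epsilon$ times the optimal spread.*

*(b) If $g$ is supercritical, then for every fixed $\epsilon\in(0,1)$ the following tasks are #P-hard under polynomial-time Turing reductions, even on unweighted directed networks:*

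- *approximating $\sigma(\{s\},\infty)$ for a given node $s$ within a factor $n^{1-\epsilon}$;*
- *solving (4) for $K=1$ within a factor $n^{1-\epsilon}$.*

One switch does not suffice for the second task, because a seed could be placed just behind it. We therefore arrange switches in two trees, so that no single seed can bypass enough of the closed ones.

### 4.2 NON-PROGRESSIVE IC

For rational $R>0$, the response $g(x)=1-e^{-Rx}$ turns (1) into (2) with $p_{ij}=1-e^{-R\omega_{ij}}$. By Theorem 4, this family is tractable for $R\le1$ and hard for $R>1$. The version with one common edge probability is also hard.

**Theorem 5.** *Fix a rational $p\in(0,1)$ and $\epsilon\in(0,1)$. Both tasks in Theorem 4(b) are #P-hard under polynomial-time Turing reductions for non-progressive IC on directed graphs in which every edge has probability $p$.*

## 5 DISCUSSION

**Position of HC.** Arbitrarily small concave perturbations of HC are intractable. One example is $g(x)=x+\gamma x(1-x)$ for any fixed rational $\gamma\in(0,1]$. Another is the biased voter response $g(x)=Rx/(1+(R-1)x)$ for any fixed rational $R>1$.

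**Social interpretation.** Under HC, the non-social bias can be normalized to zero [1]. For nonlinear responses it can decide the complexity of the problem. Any fixed positive rate of spontaneous adoption, such as a media effect, makes every concave model tractable.

**Physical interpretation.** In a large well-mixed population, the active fraction evolves by $x\mapsto g(x)$. By concavity, $g$ is supercritical exactly when this map has precisely two fixed points, one extinct and one endemic. A group of users can then remember for an exponentially long time whether it has been activated. Our reduction computes with this memory.

**Strength of the hardness.** Every #P function can be approximated in randomized polynomial time with an NP oracle [20]. The supercritical spread cannot, unless the polynomial hierarchy collapses, by Theorem 4(b) and Toda's theorem [21].

**Limits.** The hard networks are directed, have unbounded degree, and relax very slowly. The proof also applies to a finite horizon written in binary, whereas a polynomially bounded horizon can always be simulated. We make no hardness claim for undirected or bounded-degree networks.

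## 6 CONCLUSION

For continuous, nondecreasing, concave and efficiently computable responses on directed networks, the approximability of infinite-horizon influence maximization is decided by $g(0)$ and $g'(0)$. On one side, greedy selection retains its usual guarantee. On the other, submodularity still holds, but even a very crude choice of one seed is as hard as exact counting. It remains open whether the hard cases can be solved with a #P oracle, and whether the dichotomy persists on undirected networks.

## References

[1] G. Golnari, A. Asiaee, A. Banerjee, Z.-L. Zhang. Revisiting non-progressive influence models: Scalable influence maximization in social networks. *UAI*, 2015. arXiv:1412.5718.

[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[3] E. Mossel, S. Roch. On the submodularity of influence in social networks. *STOC*, 2007.

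[4] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.

[5] W. Chen, C. Wang, Y. Wang. Scalable influence maximization for prevalent viral marketing in large-scale social networks. *KDD*, 2010.

[6] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[7] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

[8] G. Schoenebeck, B. Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.

[9] E. Even-Dar, A. Shapira. A note on maximizing the spread of influence in social networks. *WINE*, 2007.

[10] V. Y. Lou, S. Bhagat, L. V. S. Lakshmanan, S. Vaswani. Modeling non-progressive phenomena for influence propagation. arXiv:1408.6466, 2014.

[11] T-H. H. Chan, L. Ning. Influence maximization under the non-progressive linear threshold model. arXiv:1504.00427, 2015.

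[12] L. Durocher, P. Karras, A. Pavlogiannis, J. Tkadlec. Invasion dynamics in the biased voter process. arXiv:2201.08207, 2022.

[13] C. Barrett et al. Computational aspects of analyzing social network dynamics. *IJCAI*, 2007.

[14] D. Chistikov, G. Lisowski, M. Paterson, P. Turrini. Convergence of opinion diffusion is PSPACE-complete. *AAAI*, 2020.

[15] A. Ganesh, L. Massoulié, D. Towsley. The effect of network topology on the spread of epidemics. *INFOCOM*, 2005.

[16] E. F. Moore, C. E. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 1956.

[17] L. G. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 1984.

[18] H. A. Simon, A. Ando. Aggregation of variables in dynamic systems. *Econometrica*, 1961.

[19] L. A. Goldberg, M. Jerrum. The complexity of computing the sign of the Tutte polynomial. *SIAM J. Comput.*, 2014.

[20] L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.

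[21] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.*, 1991.

[22] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[23] J. S. Provan, M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.*, 1983.

## 7 Supplementary

### 7.1 Proof of Theorem 1

Let $f_t(\mathcal S,A)$ be the expected number of active nodes at time $t$ when the seeds are $\mathcal S$ and the initial active set is $\mathcal S\cup A$. By the Markov property and the monotone coupling,

$$
f_t(\mathcal S,\emptyset)=\sigma(\mathcal S,t)\le\sigma(\mathcal S,\infty)\le f_t(\mathcal S,\mathcal V).\tag{5}
$$

**Lemma 1.** *The function $f_t$ is monotone and submodular in each argument.*

*Proof.* We use the theorem of Mossel and Roch [3]. Consider a progressive threshold model with independent uniform thresholds and monotone submodular activation functions that vanish on $\emptyset$. Then the expectation of any monotone submodular function of the final active set is monotone and submodular in the initial set.

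If $g(0)=0$, apply this to the time-unrolled network on $\mathcal V\times\{0,\dots,t\}$, and count the active nodes in the last layer. The activation functions are concave functions of nonnegative weighted sums, so they are submodular. The initial set is $(\mathcal S\times\{0,\dots,t\})\cup(A\times\{0\})$.

If $g(0)=b\in(0,1)$, use the response $(g-b)/(1-b)$ instead. Add each node of layers $1,\dots,t$ to the initial set independently with probability $b$, and average. The case $b=1$ is trivial. ∎

Letting $t\to\infty$ proves the first assertion of the theorem. If $g(0)=0$ and $g'(0)\le1$, concavity gives $xg(1)\le g(x)\le x$. Hence the three cases are exhaustive.

*Case 1.* If $f$ is submodular and $A$ contains each element independently with probability $b$, then $\mathbb Ef(A)\ge(1-b)f(\emptyset)+bf(\mathcal V)$ [22]. The active set at time 1 stochastically dominates such a set. Lemma 1 and (5) therefore give

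$$
\sigma(\mathcal S,t+1)\ge(1-b)\sigma(\mathcal S,t)+b\,\sigma(\mathcal S,\infty).
$$

The claimed bound follows by induction.

*Case 2.* Fix $c\in(0,1)$ with $g(1)\le c$. Couple the runs started from $\mathcal V$ and from $\mathcal S$ monotonically, and let $\Delta(t)\in\{0,1\}^n$ be their difference. The function $g$ is 1-Lipschitz. So, given the past, the coordinates of $\Delta(t+1)$ are independent Bernoulli variables with means

$$
p_i\le\min\Big\{c,\ \sum_j\omega_{ij}\Delta_j(t)\Big\}.
$$

Define $\psi(\theta)=-c^{-1}\ln(1-c+ce^{-\theta})$ for $\theta\ge0$. This function is increasing, strictly concave and bounded, and $\psi(\theta)=\theta-(1-c)\theta^2/2+O(\theta^3)$ near 0. Concavity in $p$ gives $\ln(1-p+pe^{-\theta})\ge-p\psi(\theta)$ for $0\le p\le c$. Hence, for every nonnegative vector $(\theta_i)$,

$$
\mathbb E\,e^{-\sum_i\theta_i\Delta_i(t+1)}\ge\mathbb E\,e^{-\sum_j\theta'_j\Delta_j(t)},\qquad \theta'_j=\sum_i\omega_{ij}\psi(\theta_i).
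$$

By the bound on the row sums and Jensen's inequality, the average of the $\theta'_j$ is at most $\psi$ of the average of the $\theta_i$.

The function $1/\psi(\theta)-1/\theta$ is continuous and positive on $(0,\infty)$, with positive limits at both ends. It is therefore at least some constant $a>0$, and the $t$-th iterate of $\psi$ is at most $1/(at)$. Starting from a constant vector, we obtain

$$
\mathbb E\,e^{-\theta\sum_i\Delta_i(t)}\ge e^{-n/(at)}\qquad\text{for all }\theta>0.
$$

Letting $\theta\to\infty$ gives $\Pr(\Delta(t)\ne0)\le n/(at)$. By (5), the error in the spread is at most $n^2/(at)$.

*Case 3.* Nodes with no positive-weight path to $\mathcal S$ are never active. On the remaining non-seeds, the activation probabilities satisfy $y(t+1)=\Omega y(t)+z$, where $\Omega$ is the restricted weight matrix and $z_i=\sum_{s\in\mathcal S}\omega_{is}$. Each of these nodes reaches $\mathcal S$, so $\Omega$ has spectral radius below 1. The limit is $(I-\Omega)^{-1}z$, as in [1]. ∎

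### 7.2 Proof of Theorem 2

All implied constants in this proof are absolute. Hold $u'$ at $x$. Let $J_t$ be the number of active hubs at time $t$, and let $\nu_t$ be its distribution.

Given the past, the hubs update independently. An inactive hub becomes active with probability

$$
1-(1-\lambda\kappa\delta_v(t))(1-r\kappa x)=\kappa(\lambda\delta_v(t)+rx)+O(\kappa^2).
$$

An active hub becomes inactive with probability

$$
\kappa(1-\lambda\kappa\delta_v(t))(1-r\kappa x)=\kappa+O(\kappa^2).
$$

Both probabilities are at most $2\kappa$.

*Averaging the old wire.* Let $t\ge\tau+1$ and $s=t-\tau-1$. Compare the process with a copy that uses the same randomness but freezes the hubs after time $s$. The two agree through time $t$ unless a hub changes. This has probability at most $2d\kappa(\tau+1)\le4d\eta$.

In the frozen copy, $u$ has state $\mathbf 1[J_s>0]$ at times $s+1,\dots,s+\tau$. Conditionally on the state at time $s$, the node $v$ is therefore active at time $t$ with probability within $\eta$ of $p\mathbf 1[J_s>0]$. Passing to the frozen copy, and then from $J_s$ back to $J_t$, gives for every $j$

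$$
\big|\Pr(J_t=j,\ \delta_v(t)=1)-p\mathbf 1[j>0]\,\nu_t(j)\big|\le\eta+8d\eta.\tag{6}
$$

Let $P$ be the birth–death chain on $\{0,\dots,d\}$ with

$$
P(j,j+1)=\kappa(d-j)\big(\lambda p\mathbf 1[j>0]+rx\big),\qquad P(j,j-1)=\kappa j,
$$

and with the remaining probability on the diagonal. Two or more hubs change in the same step with probability $O(d^2\kappa^2)$. Together with (6) and $\kappa\le\eta$, this gives

$$
\|\nu_{t+1}-\nu_tP\|_1=O(d^3\kappa\eta)\qquad(t\ge\tau+1).\tag{7}
$$

*Convergence.* Let $N=1/\kappa$, which is an integer at least $4d$. At each step, $P$ moves with probability at most $2d\kappa\le1/2$. Counting the paths from $j$ that make $j$ downward moves and otherwise stay in place,

$$
P^N(j,0)\ge\binom Nj\,j!\,\kappa^j(1-2d\kappa)^N\ge(3/4)^de^{-4d}\ge e^{-5d}.
$$

Thus $P^N$ contracts the $\ell_1$ distance between distributions by the factor $1-e^{-5d}$. In particular, $P$ has a unique stationary distribution $\pi$. Summing (7) over $N$ steps gives

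$$
\|\nu_{t+N}-\pi\|_1\le(1-e^{-5d})\|\nu_t-\pi\|_1+O(d^3\eta).
$$

After $\lceil e^{5d}/\eta\rceil$ such blocks, the distance is at most $2e^{-1/\eta}+O(d^3e^{5d}\eta)\le2^{O(d)}\eta$. The elapsed time is at most $2^{O(d)}\tau/\eta^2$. One step later, the new output $u$ is active with probability within $2^{O(d)}\eta$ of $1-\pi(0)$.

*The stationary distribution.* If $x=0$, state 0 is absorbing, so $\pi(0)=1$. If $x=1$, detailed balance gives $\pi(j)/\pi(0)=\binom dj\,r(\lambda p+r)^{j-1}$ for $j\ge1$. Therefore

$$
\frac{1-\pi(0)}{\pi(0)}=r\,\frac{(1+r+\lambda p)^d-1}{r+\lambda p},
$$

which is the right side of (3). ∎

### 7.3 Proof of Theorem 3

We need three lemmas. The first encodes both the comparison $Z(H)\le k$ and its negation as small biases.

**Lemma 2.** *Let $\gamma=2^{-(m+1)^2}$. From $(H,k)$ one can construct, in polynomial time, wires of types $(p_+,4,0)$ and $(p_-,4,0)$ with $|p_\pm-\frac12|\ge\gamma^2/6$. If $Z(H)\le k$, then $p_+>\frac12>p_-$. Otherwise $p_->\frac12>p_+$.*

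*Proof.* For $A\in\{0,\frac12,1\}^{m\times m}$, form a wire with $m$ left and $m$ right nodes. Each left node follows the input with probability $\frac12$. Right node $j$ follows left node $i$ with probability $A_{ij}$. The output follows each right node with probability $\frac12$. This wire has type $(\rho(A),3,0)$, where $\rho$ is affine in each entry of $A$.

Now let $A$ be the biadjacency matrix of $H$. The output is inactive exactly when the nodes whose probability-$\frac12$ edge succeeded form an independent set. Hence $\rho(A)=1-Z(H)/4^m$. With $\theta_+=1-(k+\frac12)/4^m$, we get

$$
\rho(A)-\theta_+=\big(k+\tfrac12-Z(H)\big)/4^m.\tag{8}
$$

To reverse the sign, order the $m^2$ entries. Let $A^i$ agree with $A$ in the first $i$ entries and equal $\frac12$ elsewhere. Let $\bar A^i$ be $A^i$ with its $i$-th entry complemented. Then $\rho(A^{i-1})=\frac12\rho(A^i)+\frac12\rho(\bar A^i)$. Telescoping, and putting $\theta_-=\rho(A^0)-2^{-m^2}\theta_+$, gives

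$$
\sum_{i=1}^{m^2}2^{-i}\rho(\bar A^i)-\theta_-=-2^{-m^2}\big(\rho(A)-\theta_+\big).\tag{9}
$$

We can compute $\theta_-$, because $\rho(A^0)=1-4^{-m}\sum_{i,j=0}^m\binom mi\binom mj2^{-ij}$.

The left sides of (8) and (9) both have the form $\Sigma-\theta$, where $|\theta|\le1$ and $|\Sigma-\theta|\ge\gamma$. Here $\Sigma=\sum_ic_i\rho_i$, with $c_i\ge0$ and $\sum_ic_i\le1$, and each $\rho_i$ is the value of a known wire.

Join disjoint copies of these wires at a common input. Add an output that follows the $i$-th old output with probability $\gamma c_i$, and follows the input with probability $1-\frac1{2(1-\gamma\theta)}$. The result has type $(p,4,0)$, where

$$
p-\frac12=\frac{1-\gamma\theta-\prod_i(1-\gamma c_i\rho_i)}{2(1-\gamma\theta)}.
$$

The product lies in $[1-\gamma\Sigma,\ 1-\gamma\Sigma+\gamma^2/2]$. So the numerator has the sign of $\Sigma-\theta$ and absolute value at least $\gamma^2/2$. The denominator lies in $[1,3]$. ∎

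**Lemma 3.** *Given $M\ge3$, either wire of Lemma 2 can be converted, in time $\mathrm{poly}(m,M)$, into a wire of type $(\chi,\tau,2^{-M})$ with a known $\tau\le2^{\mathrm{poly}(m,M)}$. Here $\chi=1$ if the original value exceeds $\frac12$, and $\chi=0$ otherwise.*

*Proof.* Take $d=24(M+1)+1\ge97$. Let $\Lambda(p)$ be the logarithm of (3), and write $y=1+r+\lambda p\in[1,3]$. At $p=\frac12$ we have $y=2$, so $\Lambda(\frac12)=0$. Since $\lambda\ge1$ and the weights $y^i$ are nondecreasing in $i$,

$$
\Lambda'(p)=\frac\lambda y\cdot\frac{\sum_{i<d}i\,y^i}{\sum_{i<d}y^i}\ge\frac{d-1}6\ge16.
$$

We have $\Phi_d(p)-\frac12=\frac12\tanh(\Lambda(p)/2)$, and $\tanh z\ge\frac12\min(z,1)$ for $z\ge0$. Thus $\Phi_d$ preserves the sign of $p-\frac12$, and

$$
|\Phi_d(p)-\tfrac12|\ge\min\{2|p-\tfrac12|,\ \tfrac14\}.
$$

Once $|p-\frac12|\ge\frac14$, we have $|\Lambda(p)|\ge M+1$. So $\ell=2(m+1)^2+2$ iterations bring the value within $e^{-M-1}$ of $\chi$.

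Apply Theorem 2 a total of $\ell$ times, starting with $\tau=4$ and $\eta_0=2^{-M-1}C^{-\ell}$. Each error parameter passed to the theorem is a power of 2 and is at most $1/C\le1/(4d)$. The total error at the end is at most $2^{-M-1}+e^{-M-1}\le2^{-M}$.

Each application adds $d+1$ nodes and multiplies $\tau$ by at most $C/\eta_0^2$. Hence the number of nodes, $\log\tau$ and the bit lengths of all probabilities are polynomial. ∎

We now turn to the choice rule (1). Let $x_1$ maximize $g(x)-x$. The maximum is positive because $g$ is supercritical, whereas $g(1)-1\le0$. By continuity, there is a rational $x_0\in(x_1,1)$ with

$$
0<g(x_0)-x_0<g(x_1)-x_1.
$$

The chord of $g$ from $x_1$ to $x_0$ has slope less than 1. Concavity therefore gives constants $\xi>0$ and $\alpha\in(0,1)$ such that

$$
g(y)\ge(1+2\xi)\min(y,x_0)\ \text{ for all }y,\qquad g\text{ is }\alpha\text{-Lipschitz on }[x_0,1].\tag{10}
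$$

Also fix an integer $k_1$ with $g(1/k_1)\le\frac13$, and a rational $q_0$ with $0<q_0\le g(x_0/k_1)/4$.

A *repeater* consists of $D$ layers of $W$ nodes. Every node of the first layer follows exactly the repeater's input set. Every node of a later layer follows exactly the preceding layer.

A *gate* is a repeater together with one *terminal* node. The terminal follows the last layer and $(k_1-1)W$ private idle nodes, which follow nobody. Idle nodes are inactive from time 1 on. From time 2 on, a terminal is therefore active with conditional probability at most $\frac13$.

**Lemma 4.** *Given an integer $F\ge1/x_0$ and a sufficiently large integer $L$, one can compute, in time $\mathrm{poly}(F,L)$, integers $D,W\le\mathrm{poly}(F,L)$ and a rational $q\in[q_0,\frac12]$ with the following properties.*

- *If the input is silent at time $t$, then the last layer is silent at time $t+D$ and the terminal is inactive at time $t+D+1$.*
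- *If at least a $1/F$ fraction of the input is active at time $t$, then the last layer is high at time $t+D$ with probability at least $1-2^{-L}$. The terminal is active at time $t+D+1$ with probability within $2^{1-L}$ of $q$.*

*Proof.* The first property follows from $g(0)=0$.

For the second, let $Y_0\ge1/F$ be the active fraction of the input, and let $Y_i$ be the active fraction of layer $i$ at time $t+i$. Given $Y_i$, the variable $WY_{i+1}$ is binomial with parameters $W$ and $g(Y_i)$. By (10) and the Chernoff bound, whenever $Y_i\ge1/F$ we have

$$
Y_{i+1}\ge(1+\xi)\min(Y_i,x_0)
$$

except with probability $e^{-\Omega(W/F)}$. Let $E_i$ be the event that this inequality holds in each of the first $i$ steps. On $E_i$ we have $Y_i\ge x_0$ as soon as $i\ge i_0$, where $i_0=O(\log F)$.

Let $X_i\ge Y_i$ be the monotonically coupled fractions started from $X_0=1$. For $i\ge i_0$, (10) gives

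$$
\mathbb E[(X_{i+1}-Y_{i+1})\mathbf 1_{E_{i+1}}]\le\mathbb E[(g(X_i)-g(Y_i))\mathbf 1_{E_i}]\le\alpha\,\mathbb E[(X_i-Y_i)\mathbf 1_{E_i}].
$$

Unequal fractions differ by at least $1/W$. So $X_D=Y_D\ge x_0$, except with probability at most $W\alpha^{D-i_0}+De^{-\Omega(W/F)}$. This is at most $2^{-L}$ for suitable $W=O(F(F+L))$ and $D=O(L+\log W)$.

The terminal is thus active with probability within $2^{-L}$ of $q^*=\mathbb E\,g(X_D/k_1)$. This number lies in $[2q_0,\frac13]$ and does not depend on $Y_0$. It is determined by $D$ steps of an explicit chain on $W+1$ states, so we can compute a rational $q$ within $2^{-L}$ of it in polynomial time. For large $L$ we have $q\in[q_0,\frac12]$. ∎

*Proof of Theorem 3.* Apply Lemma 3, with $M+2$ in place of $M$, to each wire of Lemma 2. Fix one of the resulting wires, with $N$ nodes and type $(\chi,\tau,2^{-M-2})$. We simulate it with gates.

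*Simulating an edge.* Suppose first that gates are *ideal*: the terminal fires with probability exactly $q$ if the input is not silent, and never fires otherwise.

For $1\le l\le L$, a *chain of order $l$* has $L$ stages. Each of the first $l$ stages has one gate, and each remaining stage has $\lceil L/q_0\rceil$ gates. Every gate after the first stage takes the terminals of the preceding stage as its input set. A wide stage fails with probability at most $e^{-L}$. So the chain transmits a signal with probability within $Le^{-L}$ of $q^l$.

For an edge of probability $p_{ij}$, put $z=\max(1-p_{ij},2^{-L})$. Choose nonnegative integers $a_1,\dots,a_L$ in order, each as large as possible subject to

$$
\Pi_l:=\prod_{l'\le l}(1-q^{l'})^{a_{l'}}\ge z .
$$

Then $a_1\le L/q_0$. Maximality gives $\Pi_l(1-q^l)<z$. For $l\ge2$ this implies $(1-q^l)^{a_l}>1-q^{l-1}\ge e^{-2q^{l-1}}$, so $a_l\le2/q_0$. It also implies $\Pi_L-z\le q^L\le2^{-L}$.

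Take $a_l$ parallel chains of order $l$ for each $l$. This bundle has $O(L)$ chains, and at least one of them transmits with probability $p_{ij}+O(L^22^{-L})$.

*Simulating the wire.* Build one bundle for each edge. For a non-input node $i$, let $B_i$ be the set of last-stage terminals in the bundles of all edges $(i,j)$. For the input node, let this set be the external set $I$. The first-stage gates in the bundle of $(i,j)$ take $B_j$ as their input set. Finally, attach a repeater to $B_v$, where $v$ is the wire's output. Its last layer is the output set of the switch.

Every internal input set has size $O(NL^2)$, with a constant that depends only on $q_0$. We can therefore fix $F=O(NL^2)$, at least these sizes and at least $1/x_0$, before invoking Lemma 4 to obtain $q$. A non-silent internal input set then has active fraction at least $1/F$, and so does a high external input.

Observe the switch at multiples of the round length $L(D+1)$, and regard $i$ as active when $B_i$ is not silent. Distinct gates use independent thresholds, and there are $O(N^2L^3)$ gates. Couple them to ideal gates, stage by stage. If the external input is high, then from any state one round agrees with one step of (2), with active input, except with probability $O(N^2L^32^{-L})$.

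Choose $L=\mathrm{poly}(m,M)$ so that the error over $\tau$ rounds, plus the error of the final repeater, is at most $2^{-M-1}$. If $\chi=1$, this proves (S1) for $T=\tau L(D+1)+D$. If $\chi=0$, it proves (S2) for a fully active input, and the monotone coupling extends (S2) to all inputs. Since the initial state is arbitrary, both properties hold for every larger $T$.

*Extinction.* Let the switch have $w$ nodes, and keep its input silent. Every directed cycle contains a terminal. So if all terminals are inactive at $w+1$ consecutive times, the whole switch becomes silent and stays silent. From time 2 on, each such window succeeds with conditional probability at least $2^{-w(w+1)}$. Thus (S3) holds whenever $T\ge2+M(w+1)2^{w(w+1)}$.

A common $T$ with polynomially many bits satisfies all these conditions for both switches. ∎

### 7.4 Proof of Theorem 4

*Part (a).* In case 3 of Theorem 1, the spread is computed exactly. In cases 1 and 2, simulate polynomially many steps with polynomially many bits of $g$, and average polynomially many independent runs. By Theorem 1 and Hoeffding's inequality, this achieves any inverse-polynomial additive error with high probability. Since $\sigma(\mathcal S,\infty)\ge1$ for nonempty $\mathcal S$, we have an FPRAS.

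For $1\le K\le n$, run the greedy algorithm with additive error $\epsilon/(2K)$ per evaluation. Each selected marginal gain is within $\epsilon/K$ of the best one. The standard analysis for monotone submodular functions [4] gives spread at least $(1-1/e)\mathrm{OPT}-\epsilon$. This is at least $(1-1/e-\epsilon)\mathrm{OPT}$, since $\mathrm{OPT}\ge1$.

*Part (b).* Computing $Z(H)$ for bipartite $H$ is #P-complete [23]. Adding an isolated vertex doubles $Z(H)$, so we may assume that both sides have the same, sufficiently large, size $m$. By binary search, it suffices to decide whether $Z(H)\le k$ for a given $k$.

Fix an integer $h>3/\epsilon$. For $j=1,\dots,h$, apply Theorem 3 with parameter $M_j$ to obtain $\Gamma_j^\pm$ and $T_j$, where

$$
M_1=m,\qquad M_{j+1}=M_j+\lceil\log_2T_j\rceil .
$$

This choice ensures that

$$
T_j\,2^{-M_{j+1}}\le2^{-M_j}.\tag{11}
$$

Since $h$ is constant, all these switches have at most $w$ nodes for some $w$ with $m\le w\le\mathrm{poly}(m)$.

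For each sign, build a tree of switches. Its root $s_\pm$ follows nobody and forms the input set of one copy of $\Gamma_h^\pm$. The output set of each copy of $\Gamma_{j+1}^\pm$ is the input set of $w$ copies of $\Gamma_j^\pm$. Let $G$ be the disjoint union of the two trees. It is unweighted and has $n\le5w^h$ nodes.

One tree consists of open switches and the other of closed switches. The input trajectory of a copy is independent of that copy's own thresholds. We may therefore condition on this trajectory and apply (S1)–(S3) to any copy that contains no seed. Below we consider times $t\ge T_1+\dots+T_h$.

*Seeding the root of the open tree.* Use (S1), (11) and a union bound over the preceding $T_j$ times. By downward induction on $j$, at each time from $T_j+\dots+T_h$ on, a copy at level $j$ has high output except with probability at most $(h-j+1)2^{-M_j}$. There are $w^{h-1}$ copies at level 1. For large $m$, the spread is therefore at least

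$$
(1-h2^{-m})\,w^{h-1}\ge w^{h-1}/2.\tag{12}
$$

*Seeding any node of the closed tree.* The other tree stays silent, because $g(0)=0$. Set aside the root, the top copy, the copy containing the seed (if any), and the children of that copy. These contain at most $1+(w+2)w=(w+1)^2$ nodes.

Every remaining copy, say at level $j$, contains no seed and has a parent that contains no seed. By (S2) for the parent and (11), its input is silent throughout the preceding $T_j$ times, except with probability $2^{-M_j}$. By (S3), the copy is entirely silent, except with probability $2^{1-M_j}\le2^{1-m}$. Since $n$ is polynomial in $m$, for large $m$ the spread is at most

$$
(w+1)^2+2^{1-m}n\le2w^2.\tag{13}
$$

Both bounds pass to the limit $t\to\infty$. Their ratio is $w^{h-3}/4$, which exceeds $n^{1-\epsilon}$ for large $m$ because $h\epsilon>3$.

Consequently, an approximation of $\sigma(\{s_+\},\infty)$ within $n^{1-\epsilon}$ exceeds $2w^2$ exactly when the tree of $s_+$ is open. Likewise, any seed that solves (4) for $K=1$ within $n^{1-\epsilon}$ must lie in the open tree. Either task therefore decides whether $Z(H)\le k$. ∎

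### 7.5 Proof of Theorem 5

The proofs of Theorems 3 and 4(b) use the choice rule (1) only through the following facts:

- Updates are conditionally independent and monotone.
- A node whose neighborhood is silent becomes inactive.
- There are acyclic repeaters and gates with the properties in Lemma 4, and all gates have the same delay.
- From time 2 on, each terminal is inactive with conditional probability at least a positive constant.

The first two facts hold for (2). We supply the other two when every edge has probability $p$.

Put $x_0=p/2$, and let a repeater be one layer of $W$ nodes, each following the whole input set. If the input is not silent, these nodes become active independently, each with probability at least $p$. The layer is then high except with probability $e^{-\Omega(W)}$.

To form a gate, add a node that follows the whole layer. After a non-silent input, this node is active two steps later except with probability $e^{-\Omega(W)}$. Append a path of $k_1$ further nodes, each following its predecessor, where $k_1$ is a constant with $p^{k_1}\le\frac12$. The last node is the terminal.

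With $W=O(L)$ sufficiently large, the properties in Lemma 4 hold with $q=q_0=p^{k_1}$, for input sets of any size. The repeater delay is 1 and the gate delay is $k_1+2$, so a round lasts $L(k_1+2)$ steps.

A terminal follows only one node, so it is inactive with conditional probability at least $1-p$. In the proof of (S3), the factor $2^{w(w+1)}$ becomes $(1-p)^{-w(w+1)}$, and $T$ still has polynomially many bits. The rest of the proofs of Theorems 3 and 4(b) applies unchanged. ∎
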